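# Questioning a Bayesian Opponent: Policy Regret Polynomial in the Horizon for Partially Observable Markov Games

Claude

*Autonomous unpublished manuscript*

## Abstract

We study policy regret in partially observable Markov games (POMGs) against an opponent who remembers its whole private history, forecasts the learner's next action by Bayes' rule, and responds to that forecast. We show that weakly revealing observations and Lipschitz responses alone allow regret exponential in the horizon. The dependence becomes polynomial under two further conditions: the state, which includes the opponent's current observation and last action, is weakly revealed in one step, and the response is curved, as every non-constant logit response is. For a fixed number of learner actions, polynomially many episodes then suffice to predict the outcome of every history-dependent commitment. The learner sees only its own trajectory. It does not know the dynamics, its own sensor, what the opponent sees, or how the opponent responds. The proof uses commitments as questions that measure the opponent's hidden beliefs.

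## 1 Introduction

A learner that commits to a policy changes the behavior of other players, and under partial observability their behavior depends on what they know. Consider a regulator that publishes an inspection policy. A firm combines this policy with its own records to predict the next inspection, and acts on the prediction. The regulator receives noisy reports and does not know which facts the firm can see. To evaluate an untried policy, it must work out what the firm would know under that policy.

Anonymous (n.d.) formalized such opponents through *posterior-Lipschitz* responses and stated a policy regret bound of order $\sqrt{d_ET}$ in weakly revealing POMGs, where $d_E$ is an Eluder dimension. Arora (2026) refined this result and bounded $d_E$ when policies and responses use a short window of the history. A Bayesian opponent has no such window. Its forecast depends nonlinearly on the unknown world and on a hidden history with exponentially many values. This leaves open whether learning against it takes polynomially many episodes in the horizon $H$.

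Our contributions are as follows.

1. **A polynomial upper bound.** Against a curved Lipschitz response in a one-step weakly revealing game, $(N/\varepsilon)^{O(A)}$ episodes suffice to learn the outcome of every policy to accuracy $\varepsilon$ (Theorem 1). Here $A$ is the number of learner actions and $N$ is polynomial in $H$ and the other parameters. There is no Eluder, mixing or finite-window assumption. Every non-constant logit opponent is covered (Corollary 1).

2. **Exponential lower bounds.** Regret can be $\Omega(\min\{T,2^H\})$ if the response is flat at some steps, if the opponent has private coins outside the revealed state, or if the state is revealed over two steps instead of one (Theorem 2). All three families satisfy the behavioral and revealing assumptions of Anonymous (n.d.).

In particular, an opponent who always reacts can be exponentially easier to learn against than one who sometimes does not.

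### 1.1 Overview of Techniques

- **Commitments as questions.** Suppose the learner slightly raises the probability of an action on some event. The opponent's forecast then moves in proportion to its posterior probability of that event. Fourth differences of the response measure fourth moments of the hidden posterior, up to unknown weights. Positivity removes these weights (Lemma 2).

- **Comparing information without identifying states.** The latent states need not be identifiable. However, "the opponent knows this fact" can be expressed as the vanishing of a nonnegative quartic in its posterior. Such statements transfer between models that fit the data. They yield a history-dependent matching between the opponent's observations in the two models (Proposition 1).

- **Exploring pairs of states.** The prediction error is controlled by how often the opponent confuses each pair of states (Proposition 2). There are only $HS^2$ such quantities, and every round of exploration doubles one of them.

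### 1.2 Related Work

**Policy regret.** The notion, and the device of holding a policy fixed to exhaust the opponent's memory, are due to Arora et al. (2012). Nguyen-Tang & Arora (2024; 2025) treat fully observed Markov games. The closest works are Anonymous (n.d.) and Arora (2026), discussed in Section 4.4.

**Partial observability.** We use observable operators (Jaeger, 2000), with the three-observation windows and telescoping argument of Jin et al. (2020) and Liu et al. (2022a). Against adversarial opponents in revealing POMGs, Liu et al. (2022b) prove hardness when the learner sees only its own trajectory, and sublinear regret when it also sees the opponent's. Our termination argument is a form of coverage doubling, as in Kwon et al. (2024).

**Learning from followers.** Wu et al. (2022) observed that logit responses make a follower's payoffs easier to learn. Chen et al. (2023) learn against logit followers when both players see the state. Vurankaya & Topcu (2026) learn a receiver's private signal in one-stage persuasion. Extracting moments from derivatives of ridge functions is a known idea (e.g., Janzamin et al., 2015). Here the directions are exponentially many posteriors, and we do not recover them.

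## 2 Problem Setup and Preliminaries

The game has horizon $H\ge2$, states $[S]$, learner actions $[A]$ with $A\ge 2$, opponent actions $[B]$, and learner observations $[O]$. The norm $\|\cdot\|$ is the sum of absolute entries, and $e_s$ is a unit vector. The letters $C,c$ denote positive absolute constants that may change from line to line.

**Interaction protocol.** An episode starts from $s_1\sim\rho$. At step $h$, the learner sees $o_h\sim\mathbb O_h(\cdot\mid s_h)$ and collects a known reward $r_h(o_h)\in[0,1]$. The opponent sees $y_h=\psi_h(s_h)\in[S]$. They act simultaneously, and $s_{h+1}\sim\mathbf T_h(\cdot\mid s_h,a_h,b_h)$. The episode closes with an unrewarded observation $o_{H+1}$.

The opponent's observation includes its own last action. That is, there are maps $\mathsf b_h$ such that
$$\mathbf T_h(s'\mid s,a,b)>0\ \Longrightarrow\ \mathsf b_h(\psi_{h+1}(s'))=b.\tag{1}$$
Every finite POMG takes this form once the opponent's observation and last action are appended to the state.

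**Policy regret.** The learner may use any randomized history-dependent policy. In episode $t$ it commits to $\pi^t$, and the opponent uses a strategy $\mathcal R_t(\pi^1,\dots,\pi^t)$. With $V$ the learner's expected total reward,
$$\mathrm{PR}(T)=\sup_\pi\sum_{t=1}^T\Big(V^{\pi,\mathcal R_t(\pi,\dots,\pi)}-V^{\pi^t,\mathcal R_t(\pi^1,\dots,\pi^t)}\Big).$$

## 3 Structural Assumptions

### 3.1 Adversary Behavior Model

Given $\pi$, the opponent's *forecast* is
$$\sigma_h(y_{1:h})=\Pr(a_h=\cdot\mid y_{1:h}).\tag{2}$$
This is the posterior-predictive policy of Anonymous (n.d.). It depends on $\pi$ only through steps up to $h$.

As usual under perfect recall, it does not depend on the opponent's own strategy. By (1), that strategy enters the probability of a play through a factor determined by $y_{1:h}$, which cancels in (2). We therefore define (2) using a uniformly random opponent, and take it to be uniform on impossible histories.

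**Assumption 1.** There are $m\ge1$, $L\ge0$, $\lambda\in(0,1]$ and unknown rules $g_h$ with the following properties.

1. **Forecast-driven.** If the last $m$ policies all equal $\pi$, the opponent draws $b_h\sim g_h(\cdot\mid y_h,\sigma_h(y_{1:h}))$. Otherwise its behavior is arbitrary.
2. **Lipschitz.** $\|g_h(\cdot\mid y,p)-g_h(\cdot\mid y,p')\|\le L\|p-p'\|$ for all forecasts $p,p'$.
3. **Curved.** For every $h,y$ there are forecasts $z_0,z_0+\Delta,\dots,z_0+4\Delta$ with
$$\Big\|\sum_{i=0}^4(-1)^i\binom4i\,g_h(\cdot\mid y,z_0+i\Delta)\Big\|\ge\lambda.$$

The past enters through the forecast, which uses the entire private history. Some restriction of this kind is needed: a rule with free dependence on the history can hide a combination lock even when $L=0$ (cf. Liu et al., 2022c).

**Example 1 (Logit response).** For unknown utilities, the logit rule (McKelvey & Palfrey, 1995) is
$$g_h(b\mid y,p)\propto\exp\Big(\sum_ap(a)U_h(y,a,b)\Big).$$

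**Lemma 1.** *Suppose $|U_h|\le\bar U$ with $\bar U\ge1$. Suppose that for every $h,y$, some two pure forecasts give responses at distance at least $\lambda_0\in(0,1]$. Then the logit rule is Lipschitz and curved, with $L=2\bar U$ and $\lambda=c\lambda_0^{14}/(B\bar U)$.*

The proof is in Appendix F.

### 3.2 Weakly Revealing POMGs

**Assumption 2.** For each $h\le H+1$, the $O\times S$ matrix $\mathbb O_h$ has $S$-th singular value at least $\alpha>0$.

This is the usual one-step condition, applied to the state of Section 2. It holds, for instance, if each state is displayed with probability $\alpha$ and erased otherwise. A complete state history is then seen with probability only $\alpha^H$, and seeing a state does not tell the learner which parts of it the opponent saw.

Let $\mathcal M$ contain all models $(\rho,\mathbf T,\mathbb O,\psi,g)$ satisfying (1) and both assumptions. The learner knows only the rewards, the sizes, and $m,L,\lambda,\alpha$. Put
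$$N=\frac{HSABO(1+L)}{\alpha\lambda}.$$
The true model is $M$, and primes on model quantities refer to a candidate $M'\in\mathcal M$. Let $\mathbb P^\pi_M$ be the law of $(o_{1:H},a_{1:H-1})$ once the opponent has adapted to $\pi$.

To simplify notation, we add a dummy step $0$ with a single state and observation. Every action there leads to $\rho$.

## 4 Main Results

### 4.1 Algorithmic Framework via Questions

Let $1/\xi\ge N^{C_0}$ be an integer, where $C_0$ is a sufficiently large absolute constant. The *grid* consists of the action distributions whose entries are positive multiples of $\xi$. Every distribution is within $2A\xi$ of the grid.

Fix $1\le h<H$ and $t\in\{h-1,h,h+1\}$ with $t\ge1$. The *window* is $\omega_t=(o_{h-1},a_{h-1},\dots,o_t)$. A *question* is an action rule $\nu(\cdot\mid\omega_t)$ that is constant outside a set of at most four windows.

A *probe* of $\pi$ is specified by $h,t$, two grid points $p,p'$, and a grid-valued question $\nu$. It is the following policy.

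- Before step $h-1$, follow $\pi$.
- At steps $h-1$ and $h$, when they precede $t$, draw the action from $p$ and $p'$ respectively.
- At step $t$, use $\nu$. Afterwards, act uniformly.

The *record* of the probe is $(\omega_t,a_t,o_{t+1})$.

> **Algorithm 1: Learning by questions**
>
> **Require:** accuracy $\varepsilon$ and failure probability $\delta$.
>
> 1. Set $1/\xi=\lceil(N/\varepsilon)^{C_0}\rceil$ and $\mathcal C=\mathcal M$.
> 2. For rounds $i=1,2,\dots$:
>    - Find $\pi^i$ and $M_1,M_2\in\mathcal C$ with $\|\mathbb P^{\pi^i}_{M_1}-\mathbb P^{\pi^i}_{M_2}\|>\varepsilon$. If there are none, return any $\widehat M\in\mathcal C$.
>    - Run each probe of $\pi^i$ for $m-1$ warm-up episodes and then $\lceil\xi^{-5}\log(2i^2/\delta)\rceil$ recorded episodes.
>    - Remove from $\mathcal C$ every model whose record law, for one of these probes, is farther than $\xi^2$ from the empirical law.

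We say that $M'$ *matches $M$ at $\pi$* if their record laws are within $2\xi^2$ for every probe of $\pi$. This relation is symmetric.

### 4.2 Theoretical Analysis

#### 4.2.1 Transferring Moments of Hidden Beliefs

For fixed $\pi,h,t,p,p'$, let $q_t=\Pr(\omega_t=\cdot\mid y_{1:t})$ be the opponent's posterior on the window. Its law does not depend on the question.

**Lemma 2 (Moment transfer).** *Suppose $M'$ matches $M$ at $\pi$. Let $F\ge0$ be a polynomial of degree at most four, with coefficients bounded by a fixed power of $N$. Then*
$$\mathbb E_M F(q_t)\le N^C\big(\mathbb E_{M'}F(q'_t)+\xi^{1/5}\big).$$
*The same holds with the two models exchanged.*

#### 4.2.2 Operator Decomposition

Let $W_h$ be the pseudoinverse of $\mathbb O_h$. Its $\ell_1$ operator norm is at most $R=\sqrt S/\alpha\ge1$. Let $\mathbf T_h^{a,p}$ be the stochastic matrix whose column $s$ is
$$\sum_bg_h(b\mid\psi_h(s),p)\,\mathbf T_h(\cdot\mid s,a,b).$$
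Let $I_{h,y}$ be the coordinate projection onto $\psi_h^{-1}(y)$. Define
$$\mathsf P_{h,y}=\mathbb O_hI_{h,y}W_h,\qquad u_{h,s}^{a,p}=\mathbb O_h\mathbf T_{h-1}^{a,p}e_s,$$
$$\mathsf K_h(o,a,p)=\mathbb O_{h+1}\mathbf T_h^{a,p}\operatorname{diag}(\mathbb O_h(o\mid\cdot))W_h.$$

The projections $\mathsf P_{h,y}$ describe what the opponent sees, and distinct ones have product zero. The operators $\mathsf K_h$ describe what happens under a given forecast. Each has an associated error:
$$D_h(s)=\sup_{a,a',p,p',y,o}\big\|(\mathsf K'_h-\mathsf K_h)(o,a',p')\,\mathsf P_{h,y}u_{h,s}^{a,p}\big\|,$$
$$\ell_h(\beta,p)=\min_\Theta\sum_{s,a,y}\beta(s)\big\|(\mathsf P'_{h,\Theta(y)}-\mathsf P_{h,y})u_{h,s}^{a,p}\big\|.$$
Here $\beta$ is a nonnegative vector and $\Theta$ ranges over permutations of $[S]$. We combine them as
$$\mathrm{err}_h(s,\bar s)=D_h(s)+\sup_p\ell_h(e_s+e_{\bar s},p)+\mathbf 1\{h=1\}\,\|\mathbb O'_1\rho'-\mathbb O_1\rho\|.$$
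This quantity is at most $N^C$ and does not depend on any policy.

### 4.3 Confusion Probabilities

**Definition 1.** Let $\beta_h=\Pr(s_h=\cdot\mid y_{1:h})$ in the true model under $\pi$. The *confusion probability* of $s$ and $\bar s$ is
$$k_h^\pi(s,\bar s)=\mathbb E[\beta_h(s)\beta_h(\bar s)].$$
The *exposed error* of $M'$ under $\pi$ is
$$\theta(\pi,M')=\max_{1\le h<H}\ \max_{s,\bar s}\ k^\pi_{h-1}(s,\bar s)\,\mathrm{err}_h(s,\bar s).$$

The next two results replace an Eluder assumption.

**Proposition 1.** *If $M'$ matches $M$ at $\pi$, then $\theta(\pi,M')\le N^C\xi^c$.*

**Proposition 2.** *For every $\pi$ and every $M'\in\mathcal M$,*
$$\|\mathbb P^\pi_M-\mathbb P^\pi_{M'}\|\le N^C\sqrt{\theta(\pi,M')}.$$

### 4.4 Policy Regret Bounds

**Theorem 1 (Polynomial dependence on the horizon).** *Let Assumptions 1 and 2 hold. Let $\varepsilon,\delta\in(0,1)$ and $\bar m=m+\log(1/\delta)$. With probability at least $1-\delta$, Algorithm 1 stops within $(N/\varepsilon)^{CA}\bar m$ episodes and returns a model satisfying*
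$$\sup_\pi\|\mathbb P^\pi_{\widehat M}-\mathbb P^\pi_M\|\le\varepsilon.$$
*Tuning $\varepsilon$ and then committing to a near-optimal policy for $\widehat M$ gives, with the same probability,*
$$\mathrm{PR}(T)\le4HN\,\bar m^{\gamma}\,T^{1-\gamma},\qquad\gamma=\frac1{CA+1}.$$

**Corollary 1 (Logit opponents).** *Fix $A$. Under Assumption 2, against any forecast-driven opponent as in Lemma 1, an $\varepsilon$-optimal history-dependent commitment can be learned with probability $1-\delta$ in*
$$\mathrm{poly}(H,S,B,O,\bar U,1/\alpha,1/\lambda_0,1/\varepsilon)\cdot\bar m$$
*episodes.*

**Theorem 2 (Exponential lower bounds).** *Let $H\ge5$. For each relaxation below, there is a family of $2^{H-2}$ games with $S=12$, $A=3$, $B=2$, $m=1$ and logit rules with bounded utilities. The games differ only in what the opponent observes. Every learner has*
$$\mathbb E\,\mathrm{PR}(T)\ge\tfrac18\min\{T,2^{H-5}\}$$
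*in some game of the family. Apart from the stated relaxation, the assumptions hold with $\alpha=1$ and constant $\lambda$.*

1. *The rule may be constant at some steps.*
2. *The opponent may also see private coins that are not part of the revealed state.*
3. *The game is two-step, rather than one-step, weakly revealing.*

**Remark 1 (The exponent).** The order $\gamma=\Theta(1/A)$ cannot be improved on $\mathcal M$. Take $H=2$ and a fixed initial state. Let the opponent's action consist of a Bernoulli reward with a Lipschitz mean in the forecast, together with an independent logit coin that supplies curvature. This is a Lipschitz bandit in dimension $d=A-1$, whose minimax regret is $\Omega(T^{(d+1)/(d+2)})$ (Bubeck et al., 2011). We have not optimized $C$.

**Comparison with prior work.** The families in Theorem 2 have log-cardinality $O(H)$. The bound of Anonymous (n.d.) can therefore hold on them only if $d_E$, or a suppressed factor, is exponential in $H$. The explicit bounds of Arora (2026) restrict both policies and responses to a short window. Theorem 1 allows the learner's policy and the opponent's forecast to use the whole episode. Its rate in $T$ is slower than $\sqrt T$, as Remark 1 requires.

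**Proof overview of Theorem 1.**

1. Questions transfer nonnegative quartics between matching models (Appendix A).
2. Two such quartics bound the exposed error of every explored policy (Appendix B).
3. Small exposed error implies accurate predictions, without exponential growth through Bayes' rule (Appendix C).
4. Hence each round doubles a confusion probability (Appendix D).

## 5 Conclusion and Discussion

An opponent's reactions can reveal enough about its private information to make learning polynomial in the horizon. A Lipschitz condition only limits how much the opponent reacts, and Theorem 2 shows that this is insufficient.

Several questions remain. Our curvature condition excludes affine responses, and we do not know whether non-constant affine responses suffice. The best exponent for logit opponents is also open. Finally, the guarantee is statistical: Algorithm 1 is not computationally efficient.

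## References

Anonymous (n.d.). Policy regret minimization in partially observable Markov games. Manuscript under review.

R. Arora (2026). Minimax-optimal policy regret in partially observable Markov games. arXiv:2606.02363.

R. Arora, O. Dekel, A. Tewari (2012). Online bandit learning against an adaptive adversary: from regret to policy regret. *ICML*.

S. Bubeck, R. Munos, G. Stoltz, C. Szepesvári (2011). X-armed bandits. *JMLR* 12.

S. Chen, M. Wang, Z. Yang (2023). Actions speak what you want: provably sample-efficient reinforcement learning of the quantal Stackelberg equilibrium from strategic feedbacks. arXiv:2307.14085.

H. Jaeger (2000). Observable operator models for discrete stochastic time series. *Neural Computation* 12.

M. Janzamin, H. Sedghi, A. Anandkumar (2015). Beating the perils of non-convexity: guaranteed training of neural networks using tensor methods. arXiv:1506.08473.

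C. Jin, S. Kakade, A. Krishnamurthy, Q. Liu (2020). Sample-efficient reinforcement learning of undercomplete POMDPs. *NeurIPS*.

J. Kwon, S. Mannor, C. Caramanis, Y. Efroni (2024). RL in latent MDPs is tractable: online guarantees via off-policy evaluation. *NeurIPS*.

Q. Liu, A. Chung, C. Szepesvári, C. Jin (2022a). When is partially observable reinforcement learning not scary? *COLT*.

Q. Liu, C. Szepesvári, C. Jin (2022b). Sample-efficient reinforcement learning of partially observable Markov games. *NeurIPS*.

Q. Liu, Y. Wang, C. Jin (2022c). Learning Markov games with adversarial opponents: efficient algorithms and fundamental limits. *ICML*.

R. McKelvey, T. Palfrey (1995). Quantal response equilibria for normal form games. *Games and Economic Behavior* 10.

T. Nguyen-Tang, R. Arora (2024). Learning in Markov games with adaptive adversaries: policy regret, fundamental barriers, and efficient algorithms. *NeurIPS*.

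T. Nguyen-Tang, R. Arora (2025). Policy-regret minimization in Markov games with function approximation. *ICML*.

I. A. Vurankaya, U. Topcu (2026). Learning to persuade privately informed receivers. arXiv:2607.28342.

H. Whitney (1957). On functions with bounded $n$th differences. *J. Math. Pures Appl.* 36.

J. Wu, W. Shen, F. Fang, H. Xu (2022). Inverse game theory for Stackelberg games: the blessing of bounded rationality. arXiv:2210.01380.

## A Moment Transfer

*Proof of Lemma 2.*

**Step 1: What a question measures.** For a state $s$ and a forecast $z$, set
$$\Gamma_s(z)=\mathbb O_te_s\otimes\mathbb O_{t+1}\mathbf T_t^{1,z}e_s.$$
This array has norm one and is $L$-Lipschitz in $z$. Under a question $\nu$, the forecast is $\nu q_t=\sum_\omega q_t(\omega)\nu(\cdot\mid\omega)$. Define $G(\nu)=\mathbb E_M\Gamma_{s_t}(\nu q_t)$.

Given $s_t$, the observation $o_t$ is independent of $y_{1:t}$. So for grid-valued $\nu$,
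$$G(\nu)=\mathbb E_M\Big[\frac{\mathbf 1\{a_t=1\}}{\nu(1\mid\omega_t)}\,e_{o_t}\otimes e_{o_{t+1}}\Big].$$
The weight is at most $1/\xi$, so matching gives $\|G(\nu)-G'(\nu)\|\le2\xi$. Rounding to the grid then gives, for every question,
$$\|G(\nu)-G'(\nu)\|\le(2+4LA)\xi.\tag{3}$$

**Step 2: A large fourth derivative.** Fix a state $s^*$ of $M$ and write $g=g_t(\cdot\mid\psi_t(s^*),\cdot)$. Let $z(x)=z_0+x\Delta$, for $x\in[0,4]$, be its segment from Assumption 1. Note that $\|\Delta\|\le1/2$.

Put $\tau=\lambda/(64(1+L))$. Let $\varphi$ be a fixed smooth, compactly supported probability density, rescaled to have support in $[0,\tau]$. For a function $f$ of the forecast, define
$$\bar f(x)=\int\varphi(v)f(z(x+v))\,dv,\qquad 0\le x\le4-\tau.$$
If $\|f\|\le1$, then $\|\bar f^{(k)}\|\le C\tau^{-k}$ for $k\le5$.

For $i=0,\dots,4$ we have $\|\bar g(i(1-\tau))-g(z(i))\|\le2L\tau$. The fourth difference of $\bar g$ at these points therefore has norm at least $\lambda-32L\tau\ge\lambda/2$. It equals $(1-\tau)^4$ times an average of $\bar g^{(4)}$. Hence some $x^*\in[0,4-4\tau]$ has $\|\bar g^{(4)}(x^*)\|\ge\lambda/2$.

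Write $\bar\Gamma_s^{(4)}(x^*)=\mathbb O_te_s\otimes\gamma_s$, and similarly in $M'$ at the same $x^*$. All the vectors $\gamma_s,\gamma'_s$ have norm at most $C\tau^{-4}$. By (1), the distributions $\mathbf T_t(\cdot\mid s^*,1,b)$ have disjoint supports for different $b$. Thus
$$\|\gamma_{s^*}\|\ge\frac1R\Big\|\sum_b\bar g_b^{(4)}(x^*)\,\mathbf T_t(\cdot\mid s^*,1,b)\Big\|\ge\frac\lambda{2R}.\tag{4}$$

**Step 3: Extracting moments.** Let $\eta=\xi^{1/5}$, so that $4\eta\le3\tau$. Fix windows $\omega^1,\dots,\omega^4$, allowing repetitions. For $I\subseteq[4]$ and $v\in[0,\tau]$, apply (3) to the question
$$\nu(\cdot\mid\omega)=z\Big(x^*+v+\eta\sum_{i\in I}\mathbf 1\{\omega=\omega^i\}\Big).$$
Integrate against $\varphi$, sum with signs $(-1)^{|I|}$, and divide by $\eta^4$. For every probability vector $q$,
$$\eta^{-4}\sum_I(-1)^{|I|}\,\bar\Gamma_s\Big(x^*+\eta\sum_{i\in I}q(\omega^i)\Big)=\bar\Gamma_s^{(4)}(x^*)\prod_{i=1}^4q(\omega^i)+O(\eta\tau^{-5}).$$
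This proves, for every monomial $F$ of degree four,
$$\big\|\mathbb E_M[F(q_t)\,\mathbb O_te_{s_t}\otimes\gamma_{s_t}]-\mathbb E_{M'}[F(q'_t)\,\mathbb O'_te_{s_t}\otimes\gamma'_{s_t}]\big\|\le N^C\xi^{1/5}.\tag{5}$$
Lower-degree monomials can be multiplied by $\sum_\omega q(\omega)=1$. By linearity, (5) holds for the polynomial in the lemma.

**Step 4: Positivity.** Since $F\ge0$, the second expectation in (5) has norm at most $C\tau^{-4}\,\mathbb E_{M'}F(q'_t)$. Apply $W_t$ to the first coordinate and keep row $s^*$. By (4),
$$\frac\lambda{2R}\,\mathbb E_M\big[F(q_t)\mathbf 1\{s_t=s^*\}\big]\le N^C\big(\mathbb E_{M'}F(q'_t)+\xi^{1/5}\big).$$
Sum over $s^*$. Both models belong to $\mathcal M$, so the argument also applies with their roles exchanged. ∎

## B From Matching Probes to Small Errors

We prove Proposition 1. Write $X\approx Y$ when $\mathbb E\|X-Y\|\le N^C\xi^c$, with the expectation taken in the model under discussion.

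This relation is preserved by conditional expectation, by sums of $N^C$ terms, and by $N^C$-Lipschitz maps. By Jensen's inequality, $X\ge0$ and $X\approx0$ imply $\sqrt X\approx0$. We apply these rules a bounded number of times and use no induction on $h$. The constants therefore remain absolute.

Fix $h$ and grid points $p,p'$. The learner follows $\pi$ before step $h-1$, and then uses $p$ and $p'$. We drop $h$ from $\mathsf P_{h,y}$ and $u_{h,s}^{a,p}$. On arrays indexed by windows, the projections act on the $o_h$ coordinate.

### B.1 Each opponent knows the other model's observation

**Lemma 3.** *In $M$, there is a function $\hat\jmath$ of $y_{1:h}$ such that, for all $j$ and $t\in\{h,h+1\}$,*
$$\mathsf P'_jq_t\approx\mathbf 1\{\hat\jmath=j\}\,q_t.$$
*In $M'$, there is likewise a function $\hat y$ of $y'_{1:h}$ with $\mathsf P_yq'_t\approx\mathbf 1\{\hat y=y\}\,q'_t$.*

*Proof.* By symmetry it suffices to prove the first statement. Given $s_h$, the observation $o_h$ is independent of the rest of the window and of the opponent's history, because $a_h$ does not use it. So in $M'$ we have exactly $\mathsf P'_jq'_t=\mathbf 1\{y'_h=j\}q'_t$. Hence
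$$F(q)=\Big\|q-\sum_j\mathsf P'_jq\Big\|_2^2+\sum_j\|\mathsf P'_jq\|_2^2\,\|q-\mathsf P'_jq\|_2^2$$
vanishes at $q'_t$. Lemma 2 gives $F(q_t)\approx0$.

Let $\hat\jmath_t$ maximize $\|\mathsf P'_jq_t\|_2$. Either the first term of $F(q_t)$ is at least $\|q_t\|_2^2/4$, or this maximum is at least $\|q_t\|_2/(2S)$. Since $\|q_t\|_2\ge N^{-C}$, both cases give
$$\|q_t-\mathsf P'_{\hat\jmath_t}q_t\|\le N^C\sqrt{F(q_t)}.$$
Applying $\mathsf P'_j$ yields $\mathsf P'_jq_t\approx\mathbf 1\{\hat\jmath_t=j\}q_t$.

The sum of the entries of $\mathsf P'_jq_t$ is the conditional expectation, given $y_{1:t}$, of a fixed function of $o_h$. By the tower property,
$$\Pr(\hat\jmath_{h+1}=j\mid y_{1:h})\approx\mathbf 1\{\hat\jmath_h=j\}.$$
Thus $\Pr(\hat\jmath_{h+1}\ne\hat\jmath_h)\approx0$, and we may take $\hat\jmath=\hat\jmath_h$. ∎

### B.2 The dynamics error

Let $Z,Z'$ be the laws of $\omega_{h+1}$ in the two models. Matching gives $Z\approx Z'$.

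For an array $X$ indexed by these windows, let $X^\flat$ be its marginal on $(o_{h-1},a_{h-1},o_h)$. Define the linear map
$$\mathrm{Res}(X)(o^-,a,o,a',\cdot)=X(o^-,a,o,a',\cdot)-p'(a')\,\mathsf K'_h(o,a',p')\,X^\flat(o^-,a,\cdot).$$
In $M'$, the forecast at step $h$ equals $p'$ on every possible history. Given $s_h$, the triple $(o_h,a_h,o_{h+1})$ is therefore independent of the past. It follows that
$$\mathrm{Res}\big(\mathbb E_{M'}[\chi\,e_{\omega_{h+1}}]\big)=0$$
for every function $\chi$ of $y'_{1:h}$.

By Lemma 3, $\mathsf P_yZ'\approx\mathbb E_{M'}[\mathbf 1\{\hat y=y\}e_{\omega_{h+1}}]$. Hence $\mathrm{Res}(\mathsf P_yZ)\approx0$.

Write $d(s)=\Pr(s_{h-1}=s)$. In the true model,
$$\mathrm{Res}(\mathsf P_yZ)(o^-,a,o,a',\cdot)=p(a)p'(a')\sum_sd(s)\,\mathbb O_{h-1}(o^-\mid s)\,(\mathsf K_h-\mathsf K'_h)(o,a',p')\,\mathsf P_yu_s^{a,p}.$$
Applying $W_{h-1}$ to the coordinate $o^-$ isolates each $s$:
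$$p(a)p'(a')\,d(s)\,\big\|(\mathsf K_h-\mathsf K'_h)(o,a',p')\,\mathsf P_yu_s^{a,p}\big\|\le N^C\xi^c.$$

We now remove the grid restriction and the factor $p(a)p'(a')$. The norm above is $N^C$-Lipschitz in $(p,p')$, and $d$ does not depend on them. Given arbitrary $p,p'$, mix each with the uniform distribution at weight $\zeta=\xi^{c/3}$ and round to the grid. All entries are then at least $\zeta/(2A)$. So $d(s)$ times the original norm is at most $N^C(\xi^c\zeta^{-2}+\zeta)$. We conclude that, for every $h$ and $s$,
$$\Pr(s_{h-1}=s)\,D_h(s)\approx0.\tag{6}$$
Matching also gives $\mathbb O'_1\rho'\approx\mathbb O_1\rho$ directly.

### B.3 The matching of observations is nearly injective

Let $v=\Pr(o_h=\cdot\mid y_{1:h-1})$. Then $v=\Lambda q_{h-1}$ in $M$ and $v'=\Lambda'q'_{h-1}$ in $M'$, where
$$\Lambda=\sum_{o,a}p(a)\,\mathsf K_{h-1}(o,a,p).$$
For $h=1$, read $q_0=1$ and $\Lambda=\mathbb O_1\rho$.

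We first show that, in $M$,
$$\Lambda'q_{h-1}\approx v.\tag{7}$$
For $h=1$ this was just noted. For $h\ge2$,
$$\Pr(y_{1:h-1})\,q_{h-1}=\sum_{s,a}\Pr(y_{1:h-2},s_{h-2}=s,a_{h-2}=a)\,\mathsf P_{h-1,y_{h-1}}u_{h-1,s}^{a,\sigma_{h-2}}.$$
Thus $\mathbb E\|(\Lambda'-\Lambda)q_{h-1}\|\le SO\,\mathbb E D_{h-1}(s_{h-2})$, and (6) proves (7).

Let $w_y=\mathsf P_y^\top\mathbf 1$ and consider the quartic
$$Q(x)=\sum_{j,y}\langle w_y,\mathsf P'_jx\rangle^2\,\langle\mathbf 1-w_y,\mathsf P'_jx\rangle^2.$$
In $M'$, put $\mu_y=\mathbb E_{M'}[w_y(o_h)\mid y'_{1:h}]$. Lemma 3 gives $\mu_y\approx\mathbf 1\{\hat y=y\}$. Also $\mathsf P'_jv'=\Pr_{M'}(y'_h=j,\,o_h=\cdot\mid y'_{1:h-1})$. Therefore
$$\mathbb E_{M'}Q(v')\le\sum_y\mathbb E_{M'}[\mu_y^2(1-\mu_y)^2]\approx0.$$
Apply Lemma 2 at $t=h-1$ to the polynomial $q\mapsto Q(\Lambda'q)$; no transfer is needed when $h=1$. Together with (7), this gives $Q(v)\approx0$ in $M$.

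Given $y_{1:h-1}$, regard $\hat\jmath$ as a function of $y_h$, and put $\varrho_y=\Pr(y_h=y\mid y_{1:h-1})$. Averaging Lemma 3 over $y_h$ gives
$$\mathsf P'_jv\approx\sum_{y:\hat\jmath(y)=j}\mathsf P_yv.$$
We have $\langle\mathbf 1,\mathsf P_yv\rangle=\varrho_y$ and $\langle w_y,\mathsf P_{\bar y}v\rangle=\varrho_y\mathbf 1\{y=\bar y\}$. Hence
$$\sum_y\varrho_y^2\Big(\sum_{\bar y\ne y:\ \hat\jmath(\bar y)=\hat\jmath(y)}\varrho_{\bar y}\Big)^2\approx Q(v)\approx0.$$

In each nonempty fiber of $\hat\jmath$, keep one most likely observation. Extend this injective assignment to a permutation $\Theta$, which depends on $y_{1:h-1}$. Each discarded $y$ contributes at least $\varrho_y^4$ to the last sum. Consequently,
$$\Pr(\hat\jmath\ne\Theta(y_h))\approx0.\tag{8}$$

### B.4 The observation error

Let $X=\mathbb E[q_h\mid y_{1:h-1}]$. By Lemma 3 and (8),
$$\mathsf P'_{\Theta(y)}X\approx\mathbb E[\mathbf 1\{y_h=y\}q_h\mid y_{1:h-1}]=\mathsf P_yX.$$
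Moreover,
$$X(o^-,a,\cdot)=p(a)\sum_s\beta_{h-1}(s)\,\mathbb O_{h-1}(o^-\mid s)\,u_s^{a,p}.$$
Applying $W_{h-1}$ gives $\min_ap(a)\cdot\mathbb E\,\ell_h(\beta_{h-1},p)\approx0$.

The function $\ell_h$ is $N^C$-Lipschitz in $p$, and the law of $\beta_{h-1}$ does not depend on $p$. The mixing argument before (6) therefore gives $\mathbb E\,\ell_h(\beta_{h-1},p)\approx0$ uniformly over all $p$.

Finally, $\ell_h$ is monotone and positively homogeneous in its first argument. Every probability vector $\beta$ satisfies $\beta(s)\beta(\bar s)(e_s+e_{\bar s})\le2\beta$. Hence
$$k^\pi_{h-1}(s,\bar s)\,\ell_h(e_s+e_{\bar s},p)\le2\,\mathbb E\,\ell_h(\beta_{h-1},p)\approx0.$$
Combine this with (6), the bound $k^\pi_{h-1}(s,\bar s)\le\Pr(s_{h-1}=s)$, and the estimate for the initial law. This proves Proposition 1. ∎

## C Telescoping with a Bayesian Opponent

### C.1 Pairs of states suffice

**Lemma 4.** *Fix $h,p$ and a probability vector $\beta$. If $\beta(s)\beta(\bar s)\,\ell_h(e_s+e_{\bar s},p)\le\vartheta$ for all $s,\bar s$, then*
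$$\ell_h(\beta,p)\le3S^2\sqrt{3RA\vartheta}.$$

*Proof.* By continuity we may assume $\vartheta>0$. Put $\kappa=\sqrt{3RA\vartheta}$ and suppress $h,p$. Stack the vectors $u_s^{a,p}$ over $a$ into an array $u_s$, so that $\sum_y\|\mathsf P_yu_s\|=A$.

Let $\Theta_{s\bar s}=\Theta_{\bar ss}$ attain $\ell(e_s+e_{\bar s})$. Then $\Theta_{ss}$ also attains $\ell(e_s)$. Since $\ell(e_s)\le2RA$ and $2\beta(s)^2\ell(e_s)\le\vartheta$,
$$\beta(s)\ell(e_s)\le\kappa.\tag{9}$$

Call $(s,y)$ *heavy* if $\beta(s)\|\mathsf P_yu_s\|>\kappa$. This forces $\beta(s)>\kappa/A$.

Suppose $(s,y)$ is heavy and $\beta(\bar s)>\kappa/A$. Put $j=\Theta_{ss}(y)$ and $j'=\Theta_{s\bar s}(y)$. Both $\mathsf P'_ju_s$ and $\mathsf P'_{j'}u_s$ are within $\zeta=\vartheta A/(\kappa\beta(s))$ of $\mathsf P_yu_s$. If $j\ne j'$, then
$$\|\mathsf P'_ju_s\|=\|\mathsf P'_j(\mathsf P'_j-\mathsf P'_{j'})u_s\|\le2R\zeta.$$
This would give $\beta(s)\|\mathsf P_yu_s\|\le3R\zeta\beta(s)=\kappa$, a contradiction. So $j=j'$.

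For two heavy pairs $(s,y)$ and $(\bar s,\bar y)$, both assignments thus agree with the permutation $\Theta_{s\bar s}$. Hence $\Theta_{ss}(y)=\Theta_{\bar s\bar s}(\bar y)$ exactly when $y=\bar y$. The heavy pairs therefore define a partial injection $y\mapsto\Theta_{ss}(y)$. Extend it to a permutation $\Theta$.

By (9), each heavy pair costs at most $\kappa$ under $\Theta$. If $(s,y)$ is not heavy, let $y'=\Theta_{ss}^{-1}(\Theta(y))$. The pair $(s,y')$ is not heavy either, since otherwise $\Theta(y')=\Theta(y)$ and so $y'=y$. By (9), $\beta(s)\|\mathsf P'_{\Theta(y)}u_s\|\le2\kappa$. So $(s,y)$ costs at most $3\kappa$. Sum over the $S^2$ pairs. ∎

### C.2 Proof of Proposition 2

Write $\theta=\theta(\pi,M')$. At each history $y_{1:h-1}$, choose a permutation $\Theta$ attaining $\ell_h(\beta_{h-1},\sigma_{h-1})$ and set $j_h=\Theta(y_h)$. Choose $\Theta$ arbitrarily on null histories. This defines a prefix-preserving bijection between the opponent's histories in $M$ and in $M'$. We identify histories through it.

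Consider three laws of $(o_{1:H},a_{1:H-1},y_{1:H-1})$:

- $P$, the law in $M$;
- $P'$, the law in $M'$;
- $\widetilde P$, the law in $M'$ when $g'_h$ is given the forecast $\sigma_h$ of $M$ in place of $\sigma'_h$.

**Step 1: Common forecasts.** The probability of a trajectory under $P$ is the product of its learner action probabilities times entry $o_H$ of
$$\mathsf K_{H-1}\mathsf P_{H-1,y_{H-1}}\cdots\mathsf K_1\mathsf P_{1,y_1}\,\mathbb O_1\rho,\qquad\mathsf K_h=\mathsf K_h(o_h,a_h,\sigma_h).$$
The formula for $\widetilde P$ uses the primed model and the labels $j_h$, with the same forecasts. Telescope the difference, keeping primed factors on the left and using
$$\mathsf K'_h\mathsf P'_{j_h}-\mathsf K_h\mathsf P_{y_h}=\mathsf K'_h(\mathsf P'_{j_h}-\mathsf P_{y_h})+(\mathsf K'_h-\mathsf K_h)\mathsf P_{y_h}.$$

In a product of primed factors, all internal pairs $W'\mathbb O'$ cancel. What remains is one $W'$, followed by nonnegative transition and emission matrices. Weighted by the policy and summed over all continuations, these matrices carry total mass one from each state. The left factors therefore increase the summed norm by at most $R$. The same bound holds for a single $\mathsf K'_h$, summed over $(o_h,a_h)$ with policy weights.

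The right factor at step $h$, with its policy weights, equals
$$\sum_sP(o_{1:h-1},a_{1:h-1},y_{1:h-1},s_{h-1}=s)\,u_{h,s}^{a_{h-1},\sigma_{h-1}}.$$
The triangle inequality gives
$$\|P-\widetilde P\|\le R\|\mathbb O'_1\rho'-\mathbb O_1\rho\|+\sum_{h<H}\Big(R^2\,\mathbb E\,\ell_h(\beta_{h-1},\sigma_{h-1})+RSO\,\mathbb E D_h(s_{h-1})\Big).$$

The first term is at most $R\theta$. Since $\sum_{\bar s}k^\pi_{h-1}(s,\bar s)=\Pr(s_{h-1}=s)$, we have $\mathbb E D_h(s_{h-1})\le S^2\theta$.

For the remaining term, apply Lemma 4 at each history with
$$\vartheta=\sum_{s,\bar s}\beta_{h-1}(s)\beta_{h-1}(\bar s)\,\mathrm{err}_h(s,\bar s).$$
Its mean is at most $S^2\theta$, so Jensen's inequality gives $\mathbb E\,\ell_h\le N^C\sqrt\theta$. As $\theta\le N^C$, we obtain $\|P-\widetilde P\|\le N^C\sqrt\theta$.

**Step 2: Restoring the forecasts.** Under $P$, the conditional law of $a_h$ given the opponent's history is $\sigma_h$. Under $\widetilde P$ it is $\sigma'_h$, because forecasts do not depend on the opponent's strategy. Hence, for $h<H$,
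$$\mathbb E_{\widetilde P}\|\sigma_h-\sigma'_h\|\le\sum_{y_{1:h}}|\widetilde P(y_{1:h})-P(y_{1:h})|+\sum_{y_{1:h},a_h}|P(y_{1:h},a_h)-\widetilde P(y_{1:h},a_h)|\le2\|P-\widetilde P\|.$$
Couple $\widetilde P$ and $P'$ until the opponent's actions first differ. This gives
$$\|\widetilde P-P'\|\le L\sum_{h<H}\mathbb E_{\widetilde P}\|\sigma_h-\sigma'_h\|.$$
Thus $\|P-P'\|\le(1+2LH)\|P-\widetilde P\|\le N^C\sqrt\theta$. Marginalizing out the opponent's history completes the proof. ∎

## D Final Regret Bound

*Proof of Theorem 1.*

**Validity of the confidence set.** A policy has at most $N^C\xi^{-7A}$ probes, and a record has at most $O^4A^3$ values. After warm-up, the records of a probe are independent and identically distributed, conditionally on earlier data.

Apply Hoeffding's inequality to each set of values. With $n$ records, the empirical law has error above $\xi^2$ with probability at most $2^{O^4A^3}e^{-n\xi^4/2}$. For large $C_0$, a union bound makes the failure probability of round $i$ at most $\delta/(2i^2)$.

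With probability at least $1-\delta$, therefore, $M$ is never removed, and every surviving model matches $M$ at all policies explored so far. We work on this event.

**Counting rounds.** If round $i$ finds a policy, one of its two models, say $M'$, is farther than $\varepsilon/2$ from $M$ under $\pi^i$. By Proposition 2, some $h,s,\bar s$ satisfy
$$k^{\pi^i}_{h-1}(s,\bar s)\,\mathrm{err}_h(s,\bar s)\ge\theta_0:=\varepsilon^2N^{-C}.$$
By Proposition 1, for large $C_0$, the same product is at most $\theta_0/2$ for every earlier policy.

The factor $\mathrm{err}_h$ does not depend on the policy. So $\pi^i$ at least doubles the largest value attained so far by this confusion probability, and raises it to at least $\theta_0N^{-C}$. There are at most $HS^2$ confusion probabilities, each at most one. The algorithm thus stops after at most $CHS^2\log(N/\varepsilon)$ rounds.

Multiplying by the number of probes and their lengths gives the episode bound. The stopping rule and $M\in\mathcal C$ give the accuracy bound.

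**Regret.** Commit to a policy that is $\varepsilon$-optimal for $\widehat M$. After $m-1$ further episodes, it loses at most $2H\varepsilon$ per episode. Charging $H$ for every earlier episode gives
$$\mathrm{PR}(T)\le H\big((N/\varepsilon)^{CA}\bar m+m\big)+2H\varepsilon T.$$
Take $\varepsilon=N(\bar m/T)^\gamma$. If $\varepsilon<1$, this is at most $4HN\bar m^\gamma T^{1-\gamma}$. Otherwise the claim follows from $\mathrm{PR}(T)\le HT$. ∎

## E Exponential Lower Bounds

*Proof of Theorem 2.*

**World.** Put $n=H-2$ and fix a password $u\in\{0,1\}^n$. The learner's actions are $0,1,\star$, and the opponent's are $0,1$. The state is $(w,a_{h-1},b_{h-1})$, where $w$ is a fair bit fixed for the episode and $a_0=b_0=0$. The only reward is $\mathbf 1\{a_{H-1}=w\ne b_{H-1}\}$, paid at step $H$.

The opponent sees $(a_{h-1},b_{h-1})$. For $2\le h\le n+1$, it also sees $w$ whenever $a_{h-1}\ne u_{h-1}$.

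**Adversary.** Let $g^\circ$ be the logit rule
$$g^\circ(1\mid p)=\big(1+e^{-2(p(1)-p(0))}\big)^{-1}.$$
It is curved by Lemma 1. The opponent uses it at steps $H-1$ and $H$. The three families are as follows.

1. The learner sees the state. At steps up to $n$, the opponent acts uniformly.
2. The learner sees the state. At each step up to $n$, a fresh private fair coin selects $g^\circ$ or its mirror image.
3. The opponent always uses $g^\circ$. The learner sees $(a_{h-1},b_{h-1})$, and sees $w$ exactly when $a_{h-1}=\star$ or $h\ge H-1$.

In the third family, the observations immediately before and after playing $\star$ determine the state. The two-step emission–action matrix thus contains an identity matrix, and the game is two-step revealing with $\alpha=1$.

**Indistinguishability.** Let $M_0$ be the variant in which the opponent sees $w$ at all steps $2,\dots,n+1$. We claim that every learner trajectory with $a_{1:n}\ne u$ has the same probability in $M_u$ and $M_0$, under every policy.

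In the first two families, the opponent's first $n$ actions are fair coins given the learner's history. In the third, the opponent knows the learner's whole history during these steps, because playing $\star$ shows $w$ to both. Its forecast is then the learner's own action distribution.

In all three families, once $a_{1:n}\ne u$, the opponent knows the learner's whole history at the last two steps as well. None of these responses depends on $u$, which proves the claim.

**Values.** Playing $u$ and then $w$ leaves the opponent's forecast uniform on $\{0,1\}$, and earns $1/2$.

Suppose instead that $a_{1:n}\ne u$ and that the learner then plays $w$ with probability $x$. Its conditional expected reward is at most
$$\frac{x}{1+e^{4x-2}}\le\frac14,$$
since $e^{4x-2}\ge4x-1$. Every policy therefore has value at most $1/4+\Pr(a_{1:n}=u)$.

**Regret lower bound.** Let $T_0=\min\{T,2^{n-3}\}$. In $M_0$, the learner tries at most $T_0$ strings during the first $T_0$ episodes. So some $u$ is tried with probability at most $1/8$. By indistinguishability, that probability is the same in $M_u$.

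Each of these episodes then has expected regret at least $1/2-1/4-1/8=1/8$. Since $m=1$, later episodes contribute nonnegative regret. ∎

## F Logit Responses Are Curved

*Proof of Lemma 1.* The Lipschitz bound follows by differentiating the softmax.

For curvature, we use Whitney's theorem (Whitney, 1957): a continuous function on $[0,1]$ whose fourth differences are all at most $\eta$ in absolute value is uniformly within $C\eta$ of a polynomial of degree at most three.

Parametrize the edge between the two given pure forecasts by $x\in[0,1]$. Along it, $g_b(x)\propto g_b(0)e^{x\vartheta_b}$ with $|\vartheta_b|\le2\bar U$. Writing $\mu=\sum_b\vartheta_bg_b$, we have
$$\dot g_b=g_b(\vartheta_b-\mu).$$
The difference $\mu(1)-\mu(0)$ is the sum of the two Kullback–Leibler divergences between $g(0)$ and $g(1)$. By Pinsker's inequality it is at least $\lambda_0^2$.

Let $\lambda^*$ be the largest norm of a fourth difference of $g$ on this edge. We may assume $\lambda^*\le c\lambda_0^2/(B\bar U)$, since otherwise there is nothing to prove. Choose $b$ with $g_b(0)\ge1/B$. Whitney's theorem gives polynomials $P,Q$ of degree at most three such that, on $[0,1]$,
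$$|P-g_b|\le C\lambda^*,\qquad|Q-(\vartheta_b-\mu)|\le C\bar U\lambda^*.$$
Measure a polynomial by the sum of its absolute coefficients. Then $\|P\|\ge1/(2B)$ and $\|Q\|\ge\lambda_0^2/2$.

By the differential equation, the polynomial $P(x)-P(0)-\int_0^xPQ$ is bounded by $C\bar U\lambda^*$ on $[0,1]$. Its degree is at most seven, so its derivative $E=\dot P-PQ$ satisfies $\|E\|\le C\bar U\lambda^*$.

For $z\ge1$, write $P_z(x)=P(zx)$, and similarly $Q_z$. By compactness, any two polynomials of degree at most three satisfy $\|P_1P_2\|\ge c\|P_1\|\|P_2\|$. Thus
$$c\|P_z\|\|Q_z\|\le\|P_zQ_z\|\le\frac3z\|P_z\|+z^6\|E\|.$$
Since $\|P_z\|\ge\|P\|$ and $\|Q_z\|\ge\|Q\|$, this yields
$$c\lambda_0^2\le\frac3z+CB\bar Uz^6\lambda^*.$$
Taking $z$ to be a large constant multiple of $\lambda_0^{-2}$ gives $\lambda^*\ge c\lambda_0^{14}/(B\bar U)$. ∎
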